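# ON ACCELERATION OF THE GRADIENT METHOD WITHOUT COCOERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be convex, with a Lipschitz gradient, only on a closed convex subset $C$ of a Hilbert space, and suppose that it attains its minimum there. For every $n$ we construct $n$ step sizes with which the gradient projection method has error $O(n^{-p})$, where $p=\log_2(1+\sqrt2)=1.2715\ldots$ This order is optimal for prescribed positive steps. It was known for functions that are convex and smooth on the whole space, through an inequality that can fail on $C$ for every constant. Our proof is metric. It gives the same order for smooth geodesically convex functions on complete manifolds of nonnegative curvature. It also gives this order for a forward–backward scheme in the Wasserstein space, with exact proximal steps and a smooth log-concave target.

*AMS Subject Classification:* 90 C 25, 26 B 25, 49 Q 22

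## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. We consider a convex function $f\colon C\to R$ with a gradient relative to $C$. This is a map $\nabla f\colon C\to H$ such that $f(y)=f(x)+\langle\nabla f(x),y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $C$. We assume that, for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad x,y\in C. \tag{1}$$

The gradient projection method [2] is

$$x_i=P_C\big(x_{i-1}-t_i\nabla f(x_{i-1})\big),\quad i=1,2,\dots,n. \tag{2}$$

Janković and Jovanović [1] studied the set $K(f)$ of those $t>0$ for which $I-t\nabla f$ is a contraction. They showed that $K(f)=(0,2/L_0)$ when $f$ is strongly convex and $C$ has interior points, $L_0$ being the least constant in (1). Thus a single step has the same range on such a set as on the whole space. Their proof uses the cocoercivity of $\nabla f$, and they showed by an example that this property does not pass from the whole space to every convex set.

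We ask the corresponding question for sequences of steps. A constant step in $(0,2/L)$ gives an error of order $1/n$. On the whole space, occasional steps far outside this interval give the order $n^{-p}$ [3, 4, 5], where

$$\rho=1+\sqrt2,\qquad p=\log_2\rho .$$

The same order holds for (2) if $f$ is convex and satisfies (1) on all of $H$ [6]. These proofs rest on the following strong form of cocoercivity [7, Theorem 2.1.5].

THEOREM A. *If $C=H$, then*

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2,\quad x,y\in H. \tag{3}$$

Drori [8] found that (3) can fail even on an open convex set. The example in Section 3 shows that no increase of $L$ repairs it in general. So the existing proofs of acceleration do not cover (2) under its classical hypotheses.

We prove that the order $n^{-p}$ holds on every closed convex set, provided that a minimizer exists (Theorem 3). The steps depend only on $n$ and $L$. They differ from the known sequences, and the absolute constant in our estimate is large. The result follows from a theorem on metric spaces (Theorem 2), which uses neither (3) nor an inner product. In Section 4 we apply that theorem to manifolds of nonnegative curvature and to the Wasserstein space.

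Three further known theorems are needed. The first, due to Jeong and Hong [9], serves only to show that the order is optimal.

THEOREM B. *There is $c>0$ with the following property. For any prescribed positive $t_1,\dots,t_n$ there are a Euclidean space $C=H$, a convex function $f$ satisfying (1), a minimizer $\hat x$ and a point $x_0\ne\hat x$ such that $f(x_n)-f(\hat x)\ge cL\|x_0-\hat x\|^2n^{-p}$.*

The next one is a form of Toponogov's theorem [10, Theorem 2.2].

THEOREM C. *Let $M$ be a complete Riemannian manifold of nonnegative sectional curvature, and let $u,v\in T_xM$. If $s\mapsto\exp_x(sv)$ is minimizing on $[0,1]$, then $d(\exp_xu,\exp_xv)\le\|u-v\|$.*

Let $\mathcal P_2$ be the space of probability measures on $R^m$ with finite second moment, with the quadratic Wasserstein distance $W$. Put $\mathcal E(\mu)=\int q\ln q$ if $\mu$ has a density $q$, and $\mathcal E(\mu)=+\infty$ otherwise. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu;R^m)$ and $T_\#\mu$ for the image of $\mu$ under $T$. The following facts are in [11, Theorems 4.1.2 and 6.2.4, Lemma 9.2.7, Proposition 9.3.9].

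THEOREM D. *(a) If $\mu,\zeta\in\mathcal P_2$ and $\mu$ has a density, there is an optimal map $T$, that is, a map with $T_\#\mu=\zeta$ and $\|T-I\|_\mu=W(\mu,\zeta)$. The function $s\mapsto\mathcal E(((1-s)I+sT)_\#\mu)$ is convex on $[0,1]$.*

*(b) For $\nu\in\mathcal P_2$ and $t>0$, the function $t\mathcal E+\frac12W^2(\cdot,\nu)$ has a unique minimizer $J_t\nu$. It has finite entropy, and for all $\zeta$ of finite entropy*

$$\tfrac12W^2(J_t\nu,\zeta)+t\big(\mathcal E(J_t\nu)-\mathcal E(\zeta)\big)+\tfrac12W^2(J_t\nu,\nu)\le\tfrac12W^2(\nu,\zeta). \tag{4}$$

## 2. Properties of step sequences

Let $(X,d)$ be a metric space and put $D=d^2/2$. Let $F\colon X\to R\cup\{+\infty\}$, let $Z$ be the set where $F$ is finite, and let $\hat x\in Z$ be a minimizer of $F$.

Let $x\in X$, $y\in Z$, $g\ge0$ and $0\le\delta\le S$. We say that the passage from $x$ to $(y,g)$ has *type* $(S,\delta)$ if

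$$D(y,z)+S\big(F(y)-F(z)\big)+\tfrac12(S-\delta)^2g^2\le D(x,z),\quad z\in Z. \tag{5}$$

In the applications, $S$ is a sum of step sizes and $g$ is the norm of a subgradient at $y$. We call $\delta$ the *defect*. Inequality (5) remains true if $\delta$ is replaced by any number in $[\delta,S]$.

For $a\in Z$, $g\ge0$ and $t>0$, we say that a *link* of size $t$ leads from $(a,g)$ to $b\in X$ if

$$D(b,z)+t\big(F(a)-F(z)\big)\le D(a,z)+\tfrac12t^2g^2,\quad z\in Z. \tag{6}$$

This is the usual estimate for a subgradient step, and it involves no smoothness.

THEOREM 1. *Let $S>0$ and $\delta_0,\delta_1\ge0$. Put*

$$S_0=\frac{S+\delta_0}{\rho},\qquad S_1=\frac S\rho-\frac{\delta_0}{\rho^2},\qquad t=\frac{S_0-\delta_0}{\rho}, \tag{7}$$

*and suppose that $\delta_0<S_0$ and $\delta_1\le S_1$. Let the passage from $x$ to $(a,g_a)$ have type $(S_0,\delta_0)$, and let a link of size $t$ lead from $(a,g_a)$ to $b$. Then $d(b,\hat x)\le d(x,\hat x)$.*

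*If, in addition, the passage from $b$ to $(c,g_c)$ has type $(S_1,\delta_1)$, then the passage from $x$ to $(c,g_c)$ has type $(S,\delta)$, where*

$$\delta=\delta_0/\rho+\rho\delta_1. \tag{8}$$

*Proof.* Add the first passage and the link at $z=\hat x$. Since $F(a)\ge F(\hat x)$ and $t\le S_0-\delta_0$, we get $D(b,\hat x)\le D(x,\hat x)$.

From (7) and $\rho^2=2\rho+1$ we obtain

$$S_0+t+S_1=S,\qquad S_0+t=\rho(S_1-t),\qquad \rho(S_1-\delta_1)=S-\delta. \tag{9}$$

Put $e=\frac12(S_1-\delta_1)^2g_c^2-\frac12t^2g_a^2$. The sum of the link and the second passage is

$$D(c,z)+t\big(F(a)-F(z)\big)+S_1\big(F(c)-F(z)\big)+e\le D(a,z),\quad z\in Z. \tag{10}$$

Add (10) at $z=a$ to (10) at $z=c$. The distances cancel because $D$ is symmetric, and there remains

$$(S_1-t)\big(F(a)-F(c)\big)\ge2e.$$

By (9) this means that $(S_0+t)(F(a)-F(c))\ge2\rho e$.

Now add the first passage to (10), for an arbitrary $z\in Z$:

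$$D(c,z)+S\big(F(c)-F(z)\big)+\Big[(S_0+t)\big(F(a)-F(c)\big)+e+\tfrac12\rho^2t^2g_a^2\Big]\le D(x,z).$$

Since $2\rho+1=\rho^2$, the square bracket is at least

$$\rho^2e+\tfrac12\rho^2t^2g_a^2=\tfrac12\rho^2(S_1-\delta_1)^2g_c^2=\tfrac12(S-\delta)^2g_c^2.\qquad ∎$$

A *schedule* is a sequence of positive numbers $\tau_1,\dots,\tau_n$, each marked either as a *short step* or as a *link*. We require that the first and last terms are short, that no two links are adjacent, and that every short term is at most $1/4$.

Let $L>0$ and $t_i=\tau_i/L$. A *run* of the schedule consists of points $x_0,\dots,x_n\in X$ and of numbers $g_i\ge0$, given for the short indices, such that:

(i) if $\tau_i$ is short, the passage from $x_{i-1}$ to $(x_i,g_i)$ has type $(t_i,2Lt_i^2)$;

(ii) if $\tau_i$ is a link, a link of size $t_i$ leads from $(x_{i-1},g_{i-1})$ to $x_i$.

To verify (i) for a passage from $x$ to $(y,g)$ with $0<Lt\le1/4$, it suffices to find $w\ge0$ such that

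$$\begin{gathered}D(y,z)+t\big(F(y)-F(z)\big)+\tfrac12(1-Lt)w^2\le D(x,z),\quad z\in Z,\\ tg\le(1+Lt)w.\end{gathered} \tag{11}$$

Indeed, $\sqrt{1-Lt}\,/(1+Lt)\ge(1-Lt)/(1+Lt)\ge1-2Lt$.

THEOREM 2. *There is an absolute constant $A$, and for each $n\ge1$ there is a schedule of length $n$, depending only on $n$, such that every run satisfies*

$$F(x_n)-F(\hat x)\le\frac{AL\,d(x_0,\hat x)^2}{n^p},\qquad g_n\le\frac{AL\,d(x_0,\hat x)}{n^p}. \tag{12}$$

*Moreover, $d(x_i,\hat x)\le d(x_0,\hat x)$ whenever (i) and (ii) hold for all indices up to $i$.*

*Proof.* After dividing $F$ and all $g_i$ by $L$, we may assume that $L=1$. Fix an integer $k\ge0$. We shall construct a schedule with $O(2^k)$ terms and sum $\rho^k$.

*Choice of the defects.* For $j\ge0$ put

$$\sigma_j=\rho^{k-j},\qquad c_j=\frac1{4(1+|j-k|)^2}.$$

Then $\sum_jc_j\le\frac14(\pi^2/3-1)<\rho/4$.

We attach numbers to all finite words in the letters $0,1$. For the empty word put $\varepsilon_\emptyset=c_0$ and $S_\emptyset=\sigma_0$. For a word $v$ of length $|v|=j$ put $\delta_v=\varepsilon_v\sigma_j$ and

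$$\varepsilon_{v0}=\min\Big\{\frac{\varepsilon_v}{2-\sqrt2},\,c_{j+1}\Big\},\qquad \varepsilon_{v1}=\min\Big\{\frac{\varepsilon_v}{\sqrt2},\,c_{j+1}\Big\}, \tag{13}$$

$$S_{v0}=\frac{S_v+\delta_{v0}}\rho,\qquad S_{v1}=\frac{S_v}\rho-\frac{\delta_{v0}}{\rho^2},\qquad t_v=\frac{S_{v0}-\delta_{v0}}\rho.$$

Since $2-\sqrt2=\sqrt2/\rho$ and $1+\rho=\sqrt2\rho$, we have

$$\frac{\delta_{v0}}\rho+\rho\delta_{v1}=\sigma_j\Big(\frac{\varepsilon_{v0}}{\rho^2}+\varepsilon_{v1}\Big)\le\delta_v\Big(\frac1{\sqrt2\rho}+\frac1{\sqrt2}\Big)=\delta_v. \tag{14}$$

When a letter is appended to $v$, the ratio $S_v/\sigma_{|v|}$ changes by $\varepsilon_{v0}/\rho$ or by $-\varepsilon_{v0}/\rho^2$. Its total change along any word is therefore at most $\sum_jc_j/\rho<1/4$. Consequently

$$\tfrac34\sigma_{|v|}\le S_v\le\tfrac54\sigma_{|v|},\qquad 0<\delta_v\le\tfrac14\sigma_{|v|}\le\tfrac13S_v. \tag{15}$$

In particular, $t_v>0$.

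Call $v$ *terminal* if $2S_v^2\le\delta_v$. By (15), a terminal word has $S_v\le1/6$, while a nonterminal word has $\varepsilon_v<4\sigma_{|v|}$.

*The number of nonterminal words.* Put $s=9/10$, so that $\rho^s>2$. The numbers $2-\sqrt2$ and $\sqrt2$ have arithmetic mean $1$. By strict concavity of $u\mapsto u^s$,

$$\lambda=\tfrac12\big((2-\sqrt2)^s+(\sqrt2)^s\big)<1.$$

Let $m_j=2^{-j}\sum_{|v|=j}\varepsilon_v^{-s}$. Then $m_0=c_0^{-s}$, and (13) gives $m_{j+1}\le\lambda m_j+c_{j+1}^{-s}$. For $j=k+l$ with $l\ge0$, and for $0\le i\le j$, we have

$$c_{j-i}^{-s}\le c_{j-i}^{-1}\le4(1+l)^2(1+i)^2.$$

Hence

$$m_{k+l}\le\sum_{i=0}^{k+l}\lambda^ic_{k+l-i}^{-s}\le4\Lambda(1+l)^2,\qquad\text{where }\Lambda=\sum_{i\ge0}\lambda^i(1+i)^2<\infty.$$

The number of nonterminal words of length $k+l$ is thus at most

$$\sum_{|v|=k+l}\Big(\frac{4\rho^{-l}}{\varepsilon_v}\Big)^s\le4\rho^{-ls}\,2^{k+l}m_{k+l}\le16\Lambda\,2^k(1+l)^2\Big(\frac2{\rho^s}\Big)^l.$$

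This is summable in $l$. There are also fewer than $2^k$ words of length less than $k$. So the total number $N$ of nonterminal words satisfies

$$2N+1\le A_02^k \tag{16}$$

with a positive integer $A_0$ independent of $k$.

*The schedule.* If $v$ is terminal, let $\Sigma_v$ consist of the single short step $S_v$. Otherwise let

$$\Sigma_v=(\Sigma_{v0},\,t_v,\,\Sigma_{v1}),$$

with $t_v$ marked as a link. The recursion ends because $N$ is finite. The schedule $\Sigma_\emptyset$ has at most $2N+1$ terms.

We claim that a run of $\Sigma_v$, taken from its first point to its last, is a passage of type $(S_v,\delta_v)$. We also claim that no point of an initial part of a run is farther from $\hat x$ than the first point. For a terminal word, the first claim follows from (i) and $2S_v^2\le\delta_v$, and the second from (5) at $z=\hat x$. For a nonterminal word, both follow by induction from Theorem 1, (14) and (15).

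In particular, a run of $\Sigma_\emptyset$ from $x$ to $(y,g)$ has type $(\rho^k,\rho^k/4)$. Taking $z=\hat x$ in (5), we find

$$F(y)-F(\hat x)\le\frac{d(x,\hat x)^2}{2\rho^k},\qquad g\le\frac{4\,d(x,\hat x)}{3\rho^k}. \tag{17}$$

Given $n\ge A_0$, choose $k$ with $A_02^k\le n<A_02^{k+1}$. Then $\rho^k=2^{kp}>(n/(2A_0))^p$. By (16), we can bring $\Sigma_\emptyset$ to length $n$ by placing short steps $1/4$ in front of it. These do not increase the distance to $\hat x$, so (17) gives (12) with $A=8A_0^p$.

For $n<A_0$ take $n$ short steps $1/4$. The last has type $(1/4,1/8)$, which gives (12) with the same $A$. ∎

NOTE. Joining two schedules by one long step is the idea of the silver schedule of Altschuler and Parrilo [3]. Inequalities resembling (5), without a defect, underlie the concatenation rules of Zhang and Jiang [4] and of Grimmer, Shu and Wang [5], whose proofs use (3).

What is new here is the metric proof of the joining rule and the treatment of the defect. By (8), joining two halves with the same small relative defect $\delta/S$ multiplies it by about $1+\rho^{-2}$. This growth obstructs the usual construction from identical halves. Rule (13) allows a larger defect in the first half and a smaller one in the second, and (16) shows that the cost is only a constant factor.

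## 3. Method of gradient projection

An additional convex term can be included at no cost. Let $\varphi\colon H\to R\cup\{+\infty\}$ be proper, convex, lower semicontinuous, and equal to $+\infty$ outside $C$. Put $F=f+\varphi$ on $C$. Starting from $x_0\in C$, consider

$$x_i=\operatorname*{argmin}_{y\in H}\Big\{\varphi(y)+\langle\nabla f(x_{i-1}),y\rangle+\frac{\|y-x_{i-1}\|^2}{2t_i}\Big\}. \tag{18}$$

When $\varphi=0$ on $C$, this is (2).

THEOREM 3. *Let $f$ be convex on $C$ and satisfy (1), and let $\hat x$ minimize $F$. Take $t_i=\tau_i/L$, where $\tau_1,\dots,\tau_n$ is the schedule of Theorem 2. Then the points (18) satisfy $\|x_i-\hat x\|\le\|x_0-\hat x\|$ for all $i$, and*

$$F(x_n)-F(\hat x)\le\frac{AL\|x_0-\hat x\|^2}{n^p},\qquad \operatorname{dist}\big(0,\nabla f(x_n)+\partial\varphi(x_n)\big)\le\frac{AL\|x_0-\hat x\|}{n^p}.$$

*Proof.* We apply Theorem 2 with $X=C$. Let $y$ be obtained from $x\in C$ by a step (18) of size $t$. The optimality condition is

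$$u=(x-y)/t-\nabla f(x)\in\partial\varphi(y).$$

Put $\ell=f(x)+\langle\nabla f(x),y-x\rangle+\varphi(y)$. For $z\in Z$, convexity of $f$ on $C$ and of $\varphi$ gives

$$F(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\varphi(y)+\langle u,z-y\rangle=\ell+\langle x-y,z-y\rangle/t.$$

Since $\langle x-y,z-y\rangle=D(x,y)+D(y,z)-D(x,z)$, it follows that

$$D(y,z)+t\big(\ell-F(z)\big)+\tfrac12\|y-x\|^2\le D(x,z). \tag{19}$$

Suppose first that the step is short. Put $g=\|\nabla f(y)+u\|$ and $w=\|y-x\|$. Integrating (1) along the segment $[x,y]\subseteq C$, we get $\ell\ge F(y)-Lw^2/2$. Also,

$$tg=\|x-y+t(\nabla f(y)-\nabla f(x))\|\le(1+Lt)w.$$

Together with (19), this proves (11).

Suppose next that the step is a link. The preceding short step has supplied a vector $v\in\nabla f(x)+\partial\varphi(x)$ and the number $g=\|v\|$. We have $\ell\ge F(x)+\langle v,y-x\rangle$, and therefore

$$t\ell+\tfrac12\|y-x\|^2\ge tF(x)-\tfrac12t^2g^2.$$

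Now (19) gives (6). So the iterates form a run. ∎

For a strongly convex function, one periodic sequence of steps serves for all accuracies.

THEOREM 4. *In addition to the hypotheses of Theorem 3, let $f-r\|\cdot\|^2$ be convex on $C$, where $r>0$. Put $n=\lceil(4AL/r)^{1/p}\rceil$ and repeat the $n$ steps of Theorem 3 periodically. Then*

$$\|x_i-\hat x\|\le2^{-\lfloor i/n\rfloor}\|x_0-\hat x\|,\quad i=0,1,2,\dots$$

*Proof.* Strong convexity gives $r\|x_n-\hat x\|^2\le F(x_n)-F(\hat x)$. By Theorem 3 and the choice of $n$, the right side is at most $\frac r4\|x_0-\hat x\|^2$. Thus each period at least halves the distance to $\hat x$. Within a period, the distance does not exceed its value at the beginning of that period. ∎

NOTE. In Theorem 3 it is enough to assume (1) on $C\cap B$, where $B$ is a closed ball with centre $\hat x$ and radius greater than $\|x_0-\hat x\|$. To see this, apply the theorem to $C\cap B$, setting $\varphi=+\infty$ outside $B$. All iterates lie in the interior of $B$, so the added constraint does not change (18).

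EXAMPLE. We show that Theorem 3 cannot be reduced to the known case by extending $f$. Let $0<\varepsilon<1$, $C=[\varepsilon,1]\times[0,\varepsilon]$ and

$$f(u,v)=\tfrac12v^2-\varepsilon(v+\varepsilon)\ln u.$$

On $C$ the Hessian has determinant $\varepsilon v/u^2\ge0$ and trace $1+\varepsilon(v+\varepsilon)/u^2\le3$. Hence $f$ is convex and satisfies (1) with $L=3$.

Put $x=(\varepsilon,0)$, $y=(1,0)$ and $h=\ln(1/\varepsilon)$. Then $\nabla f(x)=(-\varepsilon,\varepsilon h)$ and $\nabla f(y)=(-\varepsilon^2,0)$, so

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\varepsilon^2h,\qquad\|\nabla f(x)-\nabla f(y)\|^2\ge\varepsilon^2h^2.$$

Thus (3) requires a constant of at least $h/2$, which is unbounded as $\varepsilon\to0$.

Now translate $y$ to the origin and form the sum of these functions for $\varepsilon=2^{-j}$, $j\ge1$, in separate pairs of coordinates of $\ell^2$. The sum converges on the square-summable points of the product of the rectangles, because $f(y)=0$ and $\|\nabla f(y)\|=\varepsilon^2$. On this closed convex set it is convex and satisfies (1) with $L=3$, but it satisfies (3) with no finite constant. By Theorem A, it has no convex extension to $\ell^2$ with a Lipschitz gradient.

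Under the hypotheses of Theorem 3, the best earlier order known to us for (2) with prescribed steps is the classical $1/n$. Bok and Altschuler [6] proved the order $n^{-p}$ for (18), with a small explicit constant, when $f$ is convex and smooth on the whole space. Theorem 3 removes that assumption, and by Theorem B its exponent cannot be increased. Theorem 4 lowers the number of steps needed to halve the distance from the classical order $L/r$ to $(L/r)^{1/p}=(L/r)^{0.7864\ldots}$. These comparisons concern the method (18) itself. In a Hilbert space, methods with momentum attain the order $n^{-2}$ [7].

## 4. Spaces of nonnegative curvature

Let $M$ be a complete Riemannian manifold of nonnegative sectional curvature. Let $U\subseteq M$ be an open set in which any two points are joined by a minimizing geodesic of $M$ lying in $U$. The case $U=M$ is allowed.

Let $f\in C^1(U)$ be convex along geodesics in $U$. Suppose that, for every geodesic segment in $U$ of length $l$, the gradients at its ends differ by at most $Ll$ after parallel transport along it.

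THEOREM 5. *Let $\hat x$ minimize $f$ on $U$, and suppose that $U$ contains the closed ball $B$ with centre $\hat x$ and radius $d(x_0,\hat x)$. With the steps $t_i=\tau_i/L$ of Theorem 2, the points $x_i=\exp_{x_{i-1}}(-t_i\nabla f(x_{i-1}))$ remain in $B$, and*

$$f(x_n)-f(\hat x)\le\frac{AL\,d(x_0,\hat x)^2}{n^p},\qquad\|\nabla f(x_n)\|\le\frac{AL\,d(x_0,\hat x)}{n^p}.$$

*Proof.* Take $X=M$, let $F=f$ on $U$ and $F=+\infty$ elsewhere, and put $g_i=\|\nabla f(x_i)\|$. Suppose that (i) and (ii) hold for all indices less than $i$. By Theorem 2, $x=x_{i-1}$ lies in $B$.

Put $y(t)=\exp_x(-t\nabla f(x))$. For $z\in U$ write $z=\exp_xv$ along a minimizing geodesic in $U$. Convexity gives $\langle\nabla f(x),v\rangle\le f(z)-f(x)$. By Theorem C, for every $t>0$,

$$D(y(t),z)\le\tfrac12\|v+t\nabla f(x)\|^2\le D(x,z)+t\big(f(z)-f(x)\big)+\tfrac12t^2\|\nabla f(x)\|^2. \tag{20}$$

This is (6), which settles the case of a link.

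Let the step be short and let $0<t\le t_i$. As long as $y([0,t])\subset U$, the Lipschitz condition gives

$$f(y(t))\le f(x)-t(1-Lt/2)\|\nabla f(x)\|^2,\qquad\|\nabla f(y(t))\|\le(1+Lt)\|\nabla f(x)\|.$$

Together with (20), this proves (11) with $w=t\|\nabla f(x)\|$. Taking $z=\hat x$ there shows that $y(t)\in B$. Since $B$ is closed and $U$ is open, the geodesic stays in $U$ up to time $t_i$, and (i) holds.

By induction the iterates form a run, and Theorem 2 applies. ∎

Finally, let $V\colon R^m\to R$ be convex with an $L$-Lipschitz gradient, and suppose that $\pi=e^{-V}dx$ is a probability measure. Put $\mathcal V(\mu)=\int V\,d\mu$. Then $F=\mathcal V+\mathcal E$ is the relative entropy $\mathrm{KL}(\cdot\,|\,\pi)$. Its minimum on $\mathcal P_2$ is $F(\pi)=0$.

A short step of size $t$ from $\mu$ is the forward–backward step

$$\nu=(I-t\nabla V)_\#\mu,\qquad\mu^+=J_t\nu. \tag{21}$$

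With it we record the vector field $\xi=\nabla V+(T-I)/t$, where $T$ is the optimal map from $\mu^+$ to $\nu$. A subsequent link of size $t'$ is the explicit step

$$\mu^+\mapsto(I-t'\xi)_\#\mu^+. \tag{22}$$

THEOREM 6. *Let $\mu_0\in\mathcal P_2$. Follow the schedule of Theorem 2 with $t_i=\tau_i/L$, using (21) for the short steps and (22) for the links. Then*

$$\mathrm{KL}(\mu_n\,|\,\pi)\le\frac{AL\,W^2(\mu_0,\pi)}{n^p}.$$

*Proof.* Take $X=\mathcal P_2$, $D=W^2/2$ and $g=\|\xi\|_{\mu^+}$. Let $F(\zeta)<\infty$.

Consider a short step. Apply $I-t\nabla V$ to the first component of an optimal coupling of $\mu$ and $\zeta$. By convexity of $V$,

$$D(\nu,\zeta)\le D(\mu,\zeta)+t\big(\mathcal V(\zeta)-\mathcal V(\mu)\big)+\tfrac12t^2\|\nabla V\|_\mu^2. \tag{23}$$

Since $Lt\le1/4$, the map $I-t\nabla V$ is a bi-Lipschitz bijection. Put $Q=(I-t\nabla V)^{-1}\circ T$ and $w=\|I-Q\|_{\mu^+}$. Then $Q_\#\mu^+=\mu$ and $T=Q-t\nabla V\circ Q$. The inequality $\langle\nabla V(x),y-x\rangle\ge V(y)-V(x)-\frac L2\|y-x\|^2$ gives

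$$\begin{aligned}D(\mu^+,\nu)&=\tfrac12\|I-Q+t\nabla V\circ Q\|_{\mu^+}^2\\&\ge\tfrac12(1-Lt)w^2+t\big(\mathcal V(\mu^+)-\mathcal V(\mu)\big)+\tfrac12t^2\|\nabla V\|_\mu^2.\end{aligned}$$

Substituting this and (23) in (4), we obtain the first part of (11). The second part follows from $t\xi=Q-I+t(\nabla V-\nabla V\circ Q)$.

For the subsequent link, let $T_\zeta$ be the optimal map from $\mu^+$ to $\zeta$, and put $T_s=(1-s)I+sT_\zeta$. Compare the minimizer $\mu^+$ in Theorem D(b) with $(T_s)_\#\mu^+$. By Theorem D(a), for $0<s\le1$,

$$t\mathcal E(\mu^+)+\tfrac12\|I-T\|_{\mu^+}^2\le t\big((1-s)\mathcal E(\mu^+)+s\mathcal E(\zeta)\big)+\tfrac12\|T_s-T\|_{\mu^+}^2.$$

Subtract the left side, divide by $s$ and let $s\to0$. This gives $\langle T-I,T_\zeta-I\rangle_{\mu^+}\le t(\mathcal E(\zeta)-\mathcal E(\mu^+))$. By convexity of $V$ it follows that $\langle\xi,T_\zeta-I\rangle_{\mu^+}\le F(\zeta)-F(\mu^+)$. Therefore

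$$D\big((I-t'\xi)_\#\mu^+,\zeta\big)\le\tfrac12\|T_\zeta-I+t'\xi\|_{\mu^+}^2\le D(\mu^+,\zeta)+t'\big(F(\zeta)-F(\mu^+)\big)+\tfrac12t'^2g^2.$$

This is (6), and Theorem 2 applies. ∎

The closest earlier work to Theorem 5 is [12]. There the silver schedule is used on manifolds under a stronger, generalized form of geodesic convexity, with potential energies in the Wasserstein space as an application. Theorem 5 needs only ordinary geodesic convexity, and its constant involves no upper bound on the curvature.

For the scheme (21) with a constant step, Salim, Korba and Luise [13] proved the order $1/n$. Theorem 6 improves this order, independently of the dimension, by varying the steps and inserting the links (22). As in [13], the map $J_t$ is assumed to be evaluated exactly, and the cost of evaluating it is not considered.
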